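# Online Delay Minimization in Wireless Power Transfer Systems With a Precharged Battery: Asymptotically Tight Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—A wirelessly powered device must divide its time between charging and sending. Shan, Luo, Wu and Shen showed that one constant rate, the *wOPT rate*, delivers dynamically arriving packets within 1.16 times the minimum delay (completion time) if the battery starts empty. For a precharged battery they gave only simulations. This paper studies that case in their model: one Gaussian link, a constant charging power $p$ in units of the noise power, unrestricted rates and free switching. The wOPT rate then has an unbounded competitive ratio, but a gradually decreasing rate has a finite ratio for every $p$. For every positive initial energy and every battery capacity, we prove that the optimal ratio is $(0.374\ldots+o(1))\,p^{-1/3}$ as $p\to0$, and $1+(\ln\ln p-\ln\ln\ln p-1+o(1))/\ln p$ as $p\to\infty$. The algorithms are deterministic, while the lower bounds also hold for randomized algorithms. At $p=3$, the value used in the original simulations, the optimal ratio lies between 1.33 and 1.7, so no algorithm extends the 1.16 guarantee. Finally, among smooth, strictly convex, superlinear power-rate functions, an integral test decides exactly when a finite ratio is possible.**

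***Index Terms*—Wireless power transfer, delay minimization, initial energy, online algorithm, competitive ratio, lower bound.**

## I. Introduction

Wireless power transfer (WPT) lets a small device run without battery replacement. When one antenna serves both the harvester and the radio, the device must alternate between charging and sending [2]. A high rate shortens the sending, but it costs more energy per bit and so lengthens the charging.

Shan, Luo, Wu and Shen [1] resolved this trade-off with the *wOPT rate*, which depends only on the charging power. They proved that sending at this rate whenever data and energy are ready is 1.16-competitive if the battery is initially empty. For arbitrary initial energy they reported near-optimal performance in simulations and left the worst case open. This is the usual operating condition, since a device that has been idle near its charger wakes up with stored energy.

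Stored energy raises two challenges. First, the offline optimum can spend it at once, so an online algorithm must also send fast when the input turns out to be short. Second, energy spent in this way is missing if more packets follow, and can only be recovered at the charging speed. Both challenges arise on every time scale, and one battery must pay for all of them.

Our contributions, all in the model of [1] with positive initial energy, are as follows.

- We prove two lower bounds for randomized algorithms. One uses two packets and is asymptotically tight for weak charging. The other uses a stream of packets and is asymptotically tight for strong charging.
- We propose the algorithm TAPER, whose rate depends on the input only through the amount of data already sent. On the Gaussian channel it has a finite ratio for every charging power, and it meets the strong-charging bound. With one replanning step it meets the weak-charging bound, including the leading constant.
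- At the charging power simulated in [1], we show that no algorithm is 1.33-competitive and that TAPER is 1.7-competitive.
- We characterize the smooth, strictly convex, superlinear power-rate functions that allow a finite ratio. The Shannon function does, and no power law $r^\alpha$ does.

Section II reviews related work. Section III defines the problem and states the main theorem. Section IV develops the basic inequalities. Section V gives the lower bounds, and Section VI the algorithms. Section VII evaluates the bounds at $p=3$, and Section VIII concludes. Longer proofs are in the Appendix.

## II. Related Work

The closest work is [1], from which we take the model, the wOPT rate and the rule for recharging an empty battery. It treats initial energy $E_0$ offline by starting the clock $E_0/p$ earlier. This preserves optimal schedules, but it adds $E_0/p$ to every delay and so does not preserve ratios. We know of no earlier competitive bound for a precharged battery. The recent work of Kumar *et al.* [3] on recharging between jobs is offline and has fixed speeds.

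Completion time has also been studied for transmitters that harvest while sending. Yang and Ulukus [4] solved the offline problem. For unknown energy arrivals, Vaze [5] gave a 2-competitive algorithm and a lower bound of 1.38, and Zheng *et al.* [6] showed that 2 is optimal. Rezaee *et al.* [7] extended the ratio 2 to data arriving over time. In these works the total amount of data is known. Here the energy supply is known and the amount of data is not.

In speed scaling, Bunde [8] asked for online guarantees on the makespan under an energy budget. Bampis *et al.* [9] ruled out constant deterministic ratios for maximum lateness under a budget that is never replenished. Theorem 6 below decides when replenishment makes a finite makespan ratio possible.

We use several known ideas. The wOPT rate is analogous to the critical speed of Irani *et al.* [10]. Comparing two inputs with a common beginning is the method of [5]. Lemma 3 is a standard majorization argument, related to the departure curve calculus of Zafer and Modiano [11]. Making speed a function of the work already done appears in PACE [12], where the speed increases.

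## III. Problem Formulation

### A. System Model

An input is a finite set of packets, each with a positive size and an arrival time $a\ge0$. Data cannot be sent before it arrives. The transmitter alternates between *charging phases*, in which it receives energy at speed $p>0$, and *sending phases*, in which it may vary its rate freely. Switching is free. The battery has capacity $E_b$ and initial energy $E_0$, where $0<E_0\le E_b\le\infty$. Its level cannot be negative, and energy above $E_b$ is lost.

Sending at rate $r$ takes power $P(r)$. We measure data in nats and power in units of the noise power, so the Gaussian channel of [1] has
$$P(r)=e^r-1 .$$
More generally, call $P$ *admissible* if it is continuously differentiable, increasing and strictly convex, with $P(0)=0$ and $P(r)/r\to\infty$. Lemmas 1–4 and Theorem 6 hold for every admissible $P$. All other results concern the Gaussian channel.

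### B. Problem Formulation

As in [1], the *delay* of a schedule is the time at which its last packet is completed. Let $OPT(I)$ be the offline optimal delay of input $I$. An online algorithm knows $p$, $E_0$ and $E_b$, but learns of each packet only on arrival.

*Definition 1:* An online algorithm is *$\rho$-competitive* if its expected delay is at most $\rho\cdot OPT(I)$ for every input $I$ fixed in advance. As in [1], no additive constant is allowed.

Let $\mathcal W$ be the Lambert function, defined by $\mathcal W(x)e^{\mathcal W(x)}=x$, and let
$$\kappa=\max_{r>0}\frac{r^2}{e^r-1}=0.6476\ldots,$$
which is attained at $r^\circ=1.5936\ldots$.

*Theorem 1:* Consider the Gaussian channel with $0<E_0\le E_b\le\infty$. Let $\rho^*(p)$ be the infimum of the competitive ratios of deterministic algorithms, or of randomized algorithms. In both cases $\rho^*(p)$ is finite for every $p>0$, and:

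(a) as $p\to0$, $\ \rho^*(p)=\left(\tfrac12+o(1)\right)(\kappa^2/p)^{1/3}$;

(b) as $p\to\infty$, $\ \rho^*(p)=1+\dfrac{\mathcal W(e^{-1}\ln p)+o(1)}{\ln p}$;

(c) $1.33\le\rho^*(3)\le1.7$.

The $o(1)$ terms are uniform in $E_0$ and $E_b$.

*Proof:* See Appendix E for finiteness, (a) and (b), and Section VII for (c). □

The form of (b) in the abstract follows from $\mathcal W(x)=\ln x-\ln\ln x+o(1)$. Multiplying all times, sizes and energies by a common factor changes no ratio, so from now on $E_0=1$.

## IV. The wOPT Rate and the Energy Waste

While sending at rate $r$, the device spends $P(r)$ and forgoes $p$. The least cost per nat is therefore
$$c=\min_{r>0}\frac{P(r)+p}{r},$$
and the minimizer is the wOPT rate $r_s$. Put
$$\varphi(r)=P(r)+p-cr\ge0,\qquad s_0=p/c<r_s .$$
The *waste* of a schedule is the integral of $\varphi(r(t))$ over its sending phases.

One unit of energy, spent evenly over time $T$, carries $F(T)=T\,P^{-1}(1/T)$ nats. The function $F$ is increasing and concave, $F(0^+)=0$, and $F'$ falls continuously from $\infty$ to $0$. For $s>0$ define
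$$z(s)=\max_{T>0}\,\bigl(F(T)-sT\bigr)=\int_0^\infty\bigl(F'(T)-s\bigr)_+\,dT=\max_{r>0}\frac{r-s}{P(r)}. \tag{1}$$
The first maximum is attained where $F'(T)=s$. The function $z$ decreases to $0$, and the last form gives $z(s_0)=1/c$.

*Lemma 1:* If the battery holds at most $E$ at the start of an interval of length $\ell$, then at most $s\ell+z(s)E$ nats are sent in that interval, for every $s\ge s_0$.

*Proof:* While sending, $r\le s+z(s)P(r)$ by (1). While charging, $0\le s-z(s)p$, because $s\ge s_0=pz(s_0)\ge pz(s)$. Integrate, and note that the energy spent exceeds the energy received by at most $E$. □

*Lemma 2:* If $x$ nats have been sent by time $t$ with waste $V$, the battery holds at most $1+pt-cx-V$. Equality holds if it has not overflowed.

*Proof:* Without overflow, the level is $1+pt$ minus the integral of $P(r)+p=cr+\varphi(r)$ over the sending phases. Overflow only lowers it. □

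For the Gaussian channel,
$$F(T)=T\ln(1+1/T)<1,\qquad (r_s-1)e^{r_s}=p-1,\qquad c=e^{r_s},$$
and $\varphi(r_s+d)=c(e^d-1-d)$. Let $g(r)=r-1+e^{-r}$, so that $s_0=g(r_s)$. If $T=1/(e^r-1)$, then
$$F(T)=rT,\qquad F'(T)=g(r),\qquad z(g(r))=e^{-r}. \tag{2}$$
From (2) and $g'<1$ we obtain, for $d\ge0$,
$$z(s+d)\le e^{-d}z(s),\qquad z(s)=e^{-1-s+z(s)}\le e^{-s}. \tag{3}$$

*Observation 1:* With a precharged battery, the online algorithm of [1] has an unbounded ratio for every $p$. A single packet of size $F(T)$ at time $0$ can be delivered by time $T$. The wOPT rate needs time $T\ln(1+1/T)/r_s$, and we may let $T\to0$.

## V. The Lower Bounds

### A. Two Packets

The idea is that a small first packet forces the algorithm to send faster than $r_s$. A second packet then makes the total so large that the wasted energy is needed. The optimum avoids most of this waste by sending both packets slowly.

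*Theorem 2:* Suppose a randomized algorithm is $\rho$-competitive, and let $r_*=g^{-1}(\rho s_0)$. Then, for every $r\ge2\rho r_*$,
$$\frac{\rho\,\varphi(r/\rho)}{e^r-1}\le 1-c\,z(\rho s_0). \tag{4}$$

*Proof:* See Appendix A. □

### B. A Stream of Packets

Under strong charging, a single time scale costs the algorithm little. We therefore feed it data so that, at every moment, the optimum for the data seen so far is just about to finish. The following lemma converts the progress that this forces into energy.

*Lemma 3:* Let $0=a_0<a_1<\dots<a_n$. Let $\Lambda$ be concave and nondecreasing on $[0,a_n]$ and differentiable on $(0,a_n]$, with $\Lambda(0)=0$. Suppose a random schedule sends at least $\Lambda(a_j)$ nats in expectation by time $a_j$, for each $j$. Then
$$\sum_{j=1}^n(a_j-a_{j-1})\,P(\Lambda'(a_j))\le1+pa_n .$$

*Proof:* Let $q_j\ge\Lambda'(a_j)$ be the slope of the chord of $\Lambda$ over $[a_{j-1},a_j]$. Let $\Delta_j\ge0$ be the expected amount sent by $a_j$, minus $\Lambda(a_j)$. On $[a_{j-1},a_j]$ use $P(r)\ge P(q_j)+P'(q_j)(r-q_j)$, with $r=0$ while charging. The expected energy spent by $a_n$ is then at least
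$$\sum_j(a_j-a_{j-1})P(q_j)+\sum_jP'(q_j)(\Delta_j-\Delta_{j-1}).$$
The numbers $P'(q_j)$ are nonnegative and nonincreasing, and $\Delta_0=0$. Summation by parts shows that the second sum is nonnegative. The energy available is at most $1+pa_n$. □

*Theorem 3:* Let $p\ge9$ and $0<\varepsilon\le1/4$. If a randomized algorithm is $(1+\varepsilon)$-competitive, then
$$e^{-1-\varepsilon}\,\varepsilon^{2\varepsilon-1}\,p^{-\varepsilon}\le1+\varepsilon+\varepsilon/p. \tag{5}$$

*Proof:* See Appendix B. □

## VI. The Online Algorithm

### A. The Algorithm Design

The high-level idea is to follow the curve $F$, slowed down by a factor $\lambda>1$, and to settle at the wOPT rate once that is faster. Define
$$u(t)=\max\{r_s,\ F'(t/\lambda)/\lambda\}.$$
Its argument will be the time spent *sending*, not the time elapsed. Thus the total waste has a bound that does not depend on the arrival times.

A finite battery is handled by restarting. The first *epoch* begins at time $0$. A new epoch begins whenever a packet arrives to an empty queue and a full battery.

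**Algorithm 1** TAPER$(\lambda)$

```
At the start of each epoch, set E to the battery level and t to 0.
while true do
    if the queue is empty then
        charge until a packet arrives
    else if the battery is empty then                      // a refill
        charge until the battery is full or holds exactly the energy
        needed to send the current queue at the rates below
    else
        send at rate u(t/E), with t growing at unit speed,
        until the queue or the battery is empty
```

We use the algorithm only when $\int_0^\infty\varphi(u(t))\,dt$ is finite. Each refill is followed by an arrival, an empty queue or the use of a full battery, so there are finitely many phases.

### B. Competitive Analysis

It suffices to analyze the last epoch. No schedule holds more energy than the algorithm at the start of that epoch. Also, the algorithm has no overflow between that start and its completion. Indeed, overflow needs an empty queue and a full battery, so the next arrival would begin a new epoch.

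Shift and scale so that the last epoch starts at time $0$ with $E=1$. In these coordinates, let $C$ be the delay of the algorithm and $T$ the delay of any feasible schedule. A bound $C\le\rho T$ with $\rho\ge1$ survives undoing the shift and the scaling.

Let $B$ be the total data of the epoch and $V$ the algorithm's waste in it. Let $a$ be the last arrival that finds the queue empty, and $y$ the amount arriving at or after $a$. Then $a\le T$, and Lemma 1 gives, for all $s\ge s_0$,
$$B\le sT+z(s),\qquad y\le s(T-a)+z(s)(1+pa). \tag{6}$$

Put $D(t)=\int_0^tu$ and $\tau=D^{-1}$. The function $\tau$ is convex, and the first $x$ nats take sending time $\tau(x)$. From (1),
$$\int_0^\infty(u(t)-r)_+\,dt=z(\lambda r)\qquad\text{for } r\ge r_s, \tag{7}$$
$$D(\lambda T)=\int_0^T\max\{\lambda r_s,F'(\xi)\}\,d\xi=\hat sT+z(\hat s),\qquad \hat s=\max\{\lambda r_s,F'(T)\}. \tag{8}$$

*Lemma 4:*

(i) $\tau(B)\le\lambda T$.

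(ii) If a refill occurs at or after $a$, and $V\le1-cz(\rho s_0)$ for some $\rho\ge1$, then $C\le\rho T$.

(iii) If no refill occurs at or after $a$, then $C$ equals $a$ plus the sending time of the last $y$ nats. In particular, $C\le(\lambda+1)T$.

*Proof:* Part (i) follows from (6) with $s=\hat s$, and (8).

For (ii), at the end of the last refill the battery holds at most the energy needed for the queue. Sending lowers both quantities equally, and arrivals only raise the need. Hence the battery is empty at time $C$. Lemma 2 and (6) with $s=\rho s_0$ give
$$pC=cB+V-1\le\rho pT+cz(\rho s_0)+V-1\le\rho pT.$$

In (iii) the algorithm sends throughout $[a,C]$, and the bound follows from (i) and $a\le T$. □

The additive 1 in (iii) is too coarse for strong charging. The next theorem sharpens it.

*Theorem 4:* Let $\lambda>1$, and put
$$w=\frac{c\,z(\lambda r_s)}{\lambda-1},\qquad\sigma=(\lambda-1)r_s-p\,z(\lambda r_s).$$
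Suppose $w<1$. Then $\sigma\ge(\lambda-1)r_s(1-w)>0$, and TAPER$(\lambda)$ is $\rho$-competitive for every $\rho$ such that
$$w+c\,z(\rho s_0)\le1\qquad\text{and}\qquad\rho\ge\lambda+\min\Bigl\{1,\frac{e^{-\lambda\sigma}}{r_s+\sigma}\Bigr\}. \tag{9}$$

*Proof:* See Appendix C. □

### C. Replanning for Weak Charging

When $\lambda$ is large, the algorithm can afford to observe the input for a while. A packet that arrives late makes the optimum large, so it can be sent very slowly. The early packets can be sent at one constant rate, which wastes less than a decreasing rate.

Algorithm TAPER-R$(\lambda)$ follows TAPER$(\lambda)$ until time $\sqrt\lambda$ of each epoch, in the scaled coordinates. Suppose that $x_1$ nats of the epoch have been sent by then and $A$ nats have arrived. It changes the rates once, as follows.

- The nats in positions $(x_1,A]$, if any, are sent at the constant rate $\bar r=(A-x_1)/(\tau(A)-\tau(x_1))$.
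- A nat in position $x>A$ is sent at rate $\min\{u(\tau(x)),\lambda^{-5/4}\}$.

The charging rules are unchanged.

*Theorem 5:* Fix $\beta>\kappa^{2/3}/2$, and let $\lambda=\beta p^{-1/3}$. For all $p$ below a threshold that depends only on $\beta$, TAPER-R$(\lambda)$ is $(\lambda+\lambda^{3/4}+1)$-competitive.

*Proof:* See Appendix D. □

### D. Other Power-Rate Functions

A finite ratio requires the energy spent on all small time scales to have a finite sum. The next theorem shows that this is the only requirement.

*Theorem 6:* Let $P$ be admissible, $p>0$ and $0<E_0\le E_b\le\infty$. An online algorithm with a finite ratio exists, deterministic or randomized, if and only if
$$\int_0^1P\bigl(F'(T)/\lambda\bigr)\,dT<\infty\qquad\text{for some }\lambda>1. \tag{10}$$

*Proof:* See Appendix F. □

For the Gaussian channel the integrand is at most $(1+1/T)^{1/\lambda}$, so (10) holds. For $P(r)=r^\alpha$ with $\alpha>1$, the integrand is a positive multiple of $1/T$. In that case no finite ratio is possible, however strong the charger.

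## VII. A Numerical Example

The simulations in [1] use $p=3$. Then $r_s\approx1.46306$, $c\approx4.3191$ and $s_0\approx0.69458$.

For the lower bound, take $\rho=1.33$ and $r=5$ in Theorem 2. Here $1.750<r_*<1.751$, so $r\ge2\rho r_*$. We have $\varphi(5/1.33)\approx28.685$ and $e^5-1\approx147.413$. The left side of (4) exceeds $0.258$, while the right side is below $0.251$. Hence no algorithm is 1.33-competitive.

For the upper bound, take $\lambda=1.5$ in Theorem 4. Here $z(\lambda r_s)\approx0.04277$, so $w<0.37$ and $\sigma>0.6$. Thus $e^{-\lambda\sigma}/(r_s+\sigma)<0.2$. Also $cz(1.7s_0)<0.56$. Both conditions in (9) hold with $\rho=1.7$, which proves Theorem 1(c).

## VIII. Conclusions

We have studied online delay minimization for a WPT device with a precharged battery. On the Gaussian channel, the optimal competitive ratio was determined with its leading constant for weak charging, and to within $o(1/\ln p)$ for strong charging. To this accuracy, it is unaffected by randomization and by the battery capacity. For a fixed $p$ our bounds do not meet, and the exact value of $\rho^*(p)$ remains open.

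## Appendix

### A. Proof of Theorem 2

Since $\rho\ge1$, we have $r_*\ge r_s$. Put
$$T_1=\frac1{e^r-1},\quad T_2=\frac1{e^{r_*}-1},\quad A=rT_1,\quad B=r_*T_2,\quad m=\rho T_1,\quad q=\frac r\rho .$$
Then $A=F(T_1)<F(T_2)=B$, $A=mq$ and $q>r_s$.

Input $I_1$ is one packet of size $A$ at time $0$. Input $I_2$ adds a packet of size $B-A$ at time $2m$. Sending at rate $r$ shows that $OPT(I_1)\le T_1$. Sending at rate $r_*$ from time $0$ shows that $OPT(I_2)\le T_2$. The latter respects the arrivals because $2mr_*\le rT_1=A$. Each schedule uses only the initial energy.

Let $X$ be the algorithm's delay on $I_1$, so $\mathbb EX\le m$. Let $V$ be its waste before time $2m$, which is the same on both inputs. The tangent to $\varphi$ at $q$ gives
$$\varphi(x)\ge\alpha x-\eta,\qquad\alpha=\varphi'(q)>0,\quad\eta=q\varphi'(q)-\varphi(q).$$
The derivative $\varphi'$ is convex and vanishes at $r_s$, so $\varphi(q)\le(q-r_s)\varphi'(q)/2$. It follows that $2\eta\ge\alpha q>0$.

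We claim that $V\ge\alpha A-\eta X$ always holds. If $X\le2m$, integrate the tangent inequality over the sending time, which is at most $X$. If $X>2m$, the right side is at most $m(\alpha q-2\eta)\le0$. Therefore
$$\mathbb EV\ge\alpha A-\eta m=m\varphi(q),$$
which is the left side of (4).

Let $Y\ge2m$ be the algorithm's delay on $I_2$. By Lemma 2, $V\le1+pY-cB$. Using $\mathbb EY\le\rho T_2$ and $F'(T_2)=\rho s_0$,
$$\mathbb EV\le1-c\bigl(F(T_2)-\rho s_0T_2\bigr)=1-cz(\rho s_0).\qquad\square$$

### B. Proof of Theorem 3

Since $p\ge9$, we have $r_s\ge2$ and hence $c\le p$. Let $b=\varepsilon/p$ and $a_j=jb/n$. For $1\le j\le n$, packet $j$ arrives at $a_{j-1}$ and has size $F(a_j)-F(a_{j-1})$. Let $I_j$ consist of the first $j$ packets.

First, $OPT(I_j)=a_j$. The constant rate $F(a_j)/a_j$ uses one unit of energy. By time $t\le a_j$ it has sent at most $F(t)$, by concavity, so it respects the arrivals. Conversely, $a_j\le1/(c-1)$ gives $F'(a_j)\ge s_0$ by (2). Lemma 1 with $s=F'(a_j)$ then shows that no schedule finishes before $a_j$.

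The algorithm's delay $X_j$ on $I_j$ thus satisfies $X_j\ge a_j$ and $\mathbb E(X_j-a_j)\le\varepsilon a_j$. At time $a_j$ its battery holds at most $1+pb\le2$. Apply Lemma 1 to $[a_j,X_j]$ with
$$s=\ln\frac1{\varepsilon a_j}\ge\ln p\ge s_0,$$
for which $z(s)\le\varepsilon a_j$ by (3). The expected amount of $I_j$ still unsent at $a_j$ is at most
$$\varepsilon a_j\ln\frac1{\varepsilon a_j}+2\varepsilon a_j .$$

Before $a_j$ the algorithm cannot distinguish $I_j$ from $I_n$. Since $F(t)\ge t\ln(1/t)$, on $I_n$ it sends at least $\Lambda(a_j)$ in expectation by time $a_j$, where
$$\Lambda(t)=t\left[(1-\varepsilon)\ln\frac1t+\varepsilon\ln\varepsilon-2\varepsilon\right],\qquad e^{\Lambda'(t)}=e^{-1-\varepsilon}\varepsilon^\varepsilon t^{\varepsilon-1}.$$
The function $\Lambda$ is concave. It is increasing on $[0,b]$, because $\Lambda'(b)\ge\frac34\ln36-\frac1e-\frac54>0$. Lemma 3 gives
$$\frac bn\sum_{j=1}^ne^{\Lambda'(a_j)}\le1+\varepsilon+b .$$
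The left side is at least $\int_{b/n}^be^{\Lambda'(t)}dt$. As $n\to\infty$, this tends to $e^{-1-\varepsilon}\varepsilon^{\varepsilon-1}b^\varepsilon$, which is the left side of (5). □

### C. Proof of Theorem 4

From $p<cr_s$ we get $pz(\lambda r_s)\le(\lambda-1)r_sw$, which proves the bound on $\sigma$.

We have $\varphi(r_s)=\varphi'(r_s)=0$ and $\varphi''(r)=e^r$. Hence $\varphi(x)=\int_{r_s}^\infty e^r(x-r)_+\,dr$ for $x\ge r_s$. By (7) and (3),
$$V\le\int_0^\infty\varphi(u(t))\,dt=\int_{r_s}^\infty e^rz(\lambda r)\,dr\le z(\lambda r_s)\int_{r_s}^\infty e^{r-\lambda(r-r_s)}dr=w .$$
If a refill occurs at or after $a$, Lemma 4(ii) gives $C\le\rho T$. Otherwise Lemma 4(iii) gives $C\le(\lambda+1)T$, and it remains to prove the other bound in the minimum.

Put $\gamma=\hat s-pz(\hat s)$. Since $\hat s\ge\lambda r_s$ and $z$ is decreasing,
$$\gamma\ge r_s+\sigma,\qquad\lambda\gamma-\hat s=(\lambda-1)\hat s-\lambda pz(\hat s)\ge\lambda\sigma. \tag{11}$$
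By (6) and (8), $B\le D(\lambda T)$ and $y\le D(\lambda T)-a\gamma$. As $\tau$ is convex and increasing,
$$C-a=\tau(B)-\tau(B-y)\le\lambda T-\tau\bigl(D(\lambda T)-y\bigr)\le\lambda T-\tau(a\gamma).$$
Let $t=\tau(a\gamma)$, so that $a=D(t)/\gamma$. Since $\gamma\ge r_s$, (7) gives
$$C-\lambda T\le a-t=\frac{D(t)-\gamma t}{\gamma}\le\frac{z(\lambda\gamma)}{\gamma}.$$
Finally, (11), (3) and (2) yield
$$z(\lambda\gamma)\le e^{-\lambda\sigma}z(\hat s)\le e^{-\lambda\sigma}z(F'(T))=e^{-\lambda\sigma}\frac T{1+T}.$$
Hence $C\le\bigl(\lambda+e^{-\lambda\sigma}/(r_s+\sigma)\bigr)T$. □

### D. Proof of Theorem 5

As $p\to0$, we have $r_s\sim\sqrt{2p}$, $c\to1$ and $s_0\sim p$. Also $g(r)\sim r^2/2$ as $r\to0$. For any fixed $\beta>0$ and $\lambda=\beta p^{-1/3}$, it follows that
$$g^{-1}(\lambda s_0)\sim\sqrt{2\beta}\,p^{1/3},\qquad1-cz(\lambda s_0)=1-e^{r_s-g^{-1}(\lambda s_0)}\sim\sqrt{2\beta}\,p^{1/3}. \tag{12}$$
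Put $v=\lambda^{-5/4}$. Since $r_s=\Theta(\lambda^{-3/2})$, we may assume $v\ge r_s$ and $\lambda\ge2$. All estimates below are uniform in the input.

*The waste.* Let $\ell(\xi)=\ln(1+1/\xi)=F(\xi)/\xi\ge F'(\xi)$. Both $u(\lambda\xi)$ and $D(\lambda\xi)/(\lambda\xi)$ lie between $r_s$ and $r_s+\ell(\xi)/\lambda$. For every rate $x$ in this range,
$$\varphi(x)\le\frac{c}{2\lambda^2}\,\ell(\xi)^2e^{\ell(\xi)/\lambda}, \tag{13}$$
because $e^d-1-d\le d^2e^d/2$. We divide the data into three groups.

1) The data sent before time $\sqrt\lambda$ takes sending time at most $\sqrt\lambda$. By (13), its waste is at most
$$\frac c{2\lambda}\int_0^{\lambda^{-1/2}}\ell(\xi)^2(1+1/\xi)^{1/2}\,d\xi=o(1/\lambda).$$

2) For the positions $(x_1,A]$, write $\tau(A)=\lambda\xi$. Convexity of $\tau$ gives $r_s\le\bar r\le D(\lambda\xi)/(\lambda\xi)$, and the sending time is at most $\lambda\xi$. Put $r=\ell(\xi)$. By (13), the waste is at most
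$$\frac c{2\lambda}\cdot\frac{r^2e^{r/\lambda}}{e^r-1}\le\frac{\kappa+o(1)}{2\lambda}.$$
For the last step, $e^{r/\lambda}\to1$ uniformly on $r\le\sqrt\lambda$, and $r^2e^{r/2}/(e^r-1)\to0$ uniformly on $r>\sqrt\lambda$.

3) A position $x>A$ causes waste only if $u(\tau(x))>r_s$. These positions amount to less than one nat, because $D(t)=F(t/\lambda)<1$ as long as $u(t)>r_s$. The waste per nat is at most $cve^v/2=o(1/\lambda)$.

Altogether $V\le(\kappa/(2\beta)+o(1))\,p^{1/3}$. The hypothesis on $\beta$ says that $\kappa/(2\beta)<\sqrt{2\beta}$. By (12), $V\le1-cz(\lambda s_0)$ for small $p$.

*The delay.* The energy spent before time $\sqrt\lambda$ is at most $cD(\sqrt\lambda)$ plus the waste of the first group. Since $D(\sqrt\lambda)\le F(\lambda^{-1/2})+r_s\sqrt\lambda\to0$, no refill occurs before the rates are changed. The proof of Lemma 4(ii) therefore applies. It gives $C\le\lambda T$ if a refill occurs at or after $a$.

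Otherwise $C$ is at most $a\le T$ plus the total sending time. If no packet arrives after $\sqrt\lambda$, that total is still $\tau(B)\le\lambda T$. If one does, then $T\ge\sqrt\lambda$. The cap $v$ affects less than one nat, so it adds at most $1/v\le\lambda^{3/4}T$. In both cases $C\le(\lambda+\lambda^{3/4}+1)T$. □

### E. Proof of Theorem 1

*Finiteness.* For fixed $p$, both $w$ and $z((\lambda+1)s_0)$ tend to $0$ as $\lambda\to\infty$. So (9) holds with $\rho=\lambda+1$ for large $\lambda$.

*Part (a).* Theorem 5 gives the upper bound. For the lower bound, fix $0<\beta<\kappa^{2/3}/2$ and put $\rho=\beta p^{-1/3}$. By (12),
$$2\rho r_*\to(2\beta)^{3/2}<\kappa<r^\circ,$$
so Theorem 2 applies with $r=r^\circ$ for small $p$. Since $r_s=o(1/\rho)$, we have $\varphi(r^\circ/\rho)\sim(r^\circ/\rho)^2/2$. The left side of (4) is thus asymptotic to $\kappa p^{1/3}/(2\beta)$, and the right side to $\sqrt{2\beta}\,p^{1/3}$. This contradicts the choice of $\beta$, so no algorithm is $\rho$-competitive.

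*Part (b).* Put $L=\ln p$ and fix $\delta>0$.

For the lower bound, let $\omega=\mathcal W(L/e)$ and $\varepsilon=(\omega-\delta)/L$. Then $\varepsilon\to0$, and the right side of (5) tends to $1$. The left side equals
$$(1+o(1))\,\frac{Le^{-1-\omega+\delta}}{\omega-\delta}=(1+o(1))\,\frac{e^\delta\omega}{\omega-\delta}\to e^\delta>1 .$$
So no algorithm is $(1+\varepsilon)$-competitive for large $p$.

For the upper bound, let $\omega'=\mathcal W(r_s/e)$ and $\lambda=1+(\omega'+\delta)/r_s$. By (3), $cz(\lambda r_s)=e^{-1-\omega'-\delta+o(1)}$. Hence
$$w=(1+o(1))\,\frac{e^{-\delta}\omega'}{\omega'+\delta}\to e^{-\delta}<1,\qquad\sigma\ge(\omega'+\delta)(1-w)\to\infty .$$
Also $cz(\lambda s_0)\le e^{-(\lambda-1)s_0}\to0$, by (3) and $s_0\ge r_s-1$. For large $p$, (9) therefore holds with
$$\rho=\lambda+\frac{e^{-\sigma}}{r_s}=1+\frac{\omega'+\delta+o(1)}{r_s}.$$
Since $L=r_s+\ln r_s+o(1)$, we have $\omega'=\omega+o(1)$ and $L/r_s=1+O(L^{-1}\ln L)$. As $\omega=O(\ln L)$, this gives $(\rho-1)L=\omega+\delta+o(1)$. Since $\delta$ was arbitrary, (b) follows. □

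### F. Proof of Theorem 6

Suppose (10) holds for $\lambda_0$. For $r\ge r_s$ we have $cr>p$, so $\varphi(r)\le P(r)$. By convexity, for $\lambda\ge\lambda_0$ the waste of TAPER$(\lambda)$ is at most
$$\int_{F'(\xi)>\lambda r_s}\lambda P\bigl(F'(\xi)/\lambda\bigr)\,d\xi\le\int_{F'(\xi)>\lambda r_s}\lambda_0P\bigl(F'(\xi)/\lambda_0\bigr)\,d\xi .$$
The domain shrinks to the empty set as $\lambda\to\infty$, so this bound tends to $0$. So does $z((\lambda+1)s_0)$. By Lemma 4, TAPER$(\lambda)$ is $(\lambda+1)$-competitive for large $\lambda$.

Conversely, suppose a randomized algorithm is $\rho$-competitive. Put $K=4\rho$, $a_0=0$ and $a_j=K^{j-n}$ for $1\le j\le n$. Packet $j$ arrives at $a_{j-1}$ and brings the total data to $F(a_j/K)$.

The first $j$ packets can be delivered by waiting until $a_{j-1}$ and then spending one unit of energy over time $a_j/K$. Their optimal delay is thus at most $2a_j/K=a_j/(2\rho)$. By Markov's inequality, the algorithm completes them by time $a_j$ with probability at least $1/2$. This remains true on the full input, since no further packet arrives before $a_j$.

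Lemma 3 now applies with $\Lambda(t)=F(t/K)/2$. Using $a_j-a_{j-1}\ge(a_{j+1}-a_j)/K$ for $j<n$,
$$1+p\ge\frac1K\int_{a_1}^1P(\Lambda'(t))\,dt=\int_{K^{-n}}^{1/K}P\Bigl(\frac{F'(T)}{2K}\Bigr)dT .$$
Letting $n\to\infty$ proves (10) with $\lambda=8\rho$. □
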